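# The forecast horizon of a pilot study for sample size analysis in genome-wide association studies

Claude

*Autonomous unpublished manuscript*

## Summary

Sample size formulae for genome-wide association studies take the genetic effects as given, although these must be learned from an earlier, smaller study. We ask how much smaller that study may be when nothing is assumed about the distribution of the effects. Suppose that a study of $m$ markers, with $t$ times as many subjects as the pilot, will make at least $m^{1-\beta}$ discoveries at a fixed false discovery rate. We determine a sharp horizon $t^*(\beta)$. Below it, a procedure with no tuning parameter predicts the number of discoveries with vanishing relative error, and finds the sample size that meets a given target. Above it, every procedure can be wrong by a power of $m$. The horizon is characterized by an extension problem for subharmonic functions. It behaves like $7{\cdot}29/\beta$ as $\beta\to0$ and like $1+1{\cdot}87(1-\beta)$ as $\beta\to1$.

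*Some key words:* Deconvolution; False discovery rate; Multiple testing; Phase transition; Pilot study; Subharmonic function.

## 1. Introduction

A genome-wide association study is usually followed by a larger one, whose size is chosen from the results of the first. Xie et al. (2011) gave the sample size needed to attain prescribed false discovery and non-discovery rates when a known fraction of the markers share a known effect. In their neuroblastoma example, that fraction is estimated from the study whose adequacy is in question. This raises a prior question: when does a study contain enough information to plan its successor? Real effects are unequal, and the markers that will dominate the larger study may be ones that the pilot cannot identify.

Efron (2007) and Park et al. (2010) proposed methods for projecting power and numbers of discoveries. Ferreira & Zwinderman (2006) and Faridani (2024) used deconvolution to estimate power at a larger sample size, in settings where the fraction of rejections does not vanish. In sparse problems, additive accuracy of this kind is not enough. Deconvolution with a spectral cut-off estimates the rejected fraction in a study $t$ times as large with an error of about $m^{-1/(2t)}$. If the fraction is $m^{-\beta}$, this is informative only for $t<1/(2\beta)$, which excludes every larger study when $\beta>1/2$.

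The closest theory for sparse signals concerns counting. Cai et al. (2007) showed that, under a common effect, the nonnull proportion can be estimated throughout the detectable region of Donoho & Jin (2004). Carpentier & Verzelen (2019) obtained separation rates, up to constants, for unequal effects. Brennan et al. (2020) used pilot data to bound from below the number of effects above a given size, with matching rates in a two-point model. These results do not say how far the number of discoveries can be extrapolated. The corresponding question for unseen species goes back to Good & Toulmin (1956) and was answered by Orlitsky et al. (2016).

In this paper we determine the exact range of extrapolation over all effect distributions. We give a procedure that covers the whole range, prove that no procedure goes further, and evaluate the range at both ends of the sparsity scale. The procedure inverts a confidence band, as in Cai et al. (2007), Brennan et al. (2020) and Ignatiadis & Wager (2022). The proofs use the duality between estimation and testing (Donoho & Liu, 1991; Polyanskiy & Wu, 2019), the link between weighted approximation and potential theory (Totik, 1994), and an existence theorem of Hörmander (1990).

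## 2. Problem setup and the number of discoveries

Xie et al. (2011, § 2) show that the score statistic of a marker is approximately normal, with mean proportional to the square root of the sample size. We take its variance to be one, as in their phase diagram. A pilot with $n$ subjects then gives independent statistics
$$
X_i\mid\mu_i\sim N(\mu_i,1),\qquad \mu_i\sim\Pi\qquad(i=1,\ldots,m),
$$
where $\Pi$ is any distribution on the real line and may depend on $m$. In a study with $tn$ subjects, $t\geqslant1$, the means are $t^{1/2}\mu_i$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function. A two-sided test with threshold $\lambda$ has power and overall rejection probability
$$
\kappa_t(\lambda,\mu)=\bar\Phi(\lambda-t^{1/2}\mu)+\bar\Phi(\lambda+t^{1/2}\mu),\qquad S_t(\lambda;\Pi)=\int\kappa_t(\lambda,\mu)\,\mathrm d\Pi(\mu).
$$
Write $S_0(\lambda)=2\bar\Phi(\lambda)$ and $R_t(\lambda;\Pi)=S_t(\lambda;\Pi)/S_0(\lambda)$. Fix a false discovery rate $\alpha\in(0,1)$. Let $\lambda_t=\lambda_t(\Pi)$ solve $R_t(\lambda;\Pi)=1/\alpha$, and define the number of discoveries by
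$$
D_t(\Pi)=mS_t(\lambda_t;\Pi)=mS_0(\lambda_t)/\alpha .
$$
For the point mass $\delta_0$ at zero, put $D_t(\delta_0)=0$.

This is the population version of the rule of Benjamini & Hochberg (1995); see Genovese & Wasserman (2002). For symmetric $\Pi$ with an atom at zero, it is also the oracle rule of Sun & Cai (2007) at level $\alpha\Pi(\{0\})$. Throughout, $\beta\in(0,1)$ is fixed and $m\to\infty$.

**Proposition 1.** (i) *If $\Pi\neq\delta_0$, then $R_t(\lambda;\Pi)$ increases strictly and continuously from $1$ to $\infty$ for $\lambda\geqslant0$, and $\{R_t(\lambda;\Pi)-1\}/(\lambda^2+2)$ is nondecreasing.*

(ii) *The number of Benjamini–Hochberg rejections in the larger study, divided by $D_t(\Pi)$, tends to one in probability, uniformly over $\Pi$ with $D_t(\Pi)\geqslant m^{1-\beta}$.*

By (i), $D_t(\Pi)$ is well defined, and it is continuous and nondecreasing in $t$. Here $\beta$ measures the rarity of the discoveries. The number of associated markers is unrestricted.

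## 3. The forecast horizon

### 3·1. *A forecasting procedure*

Let $\mathbb F$ be the empirical distribution function of the pilot statistics, and let $F_\Pi$ be their distribution function under $\Pi$. Put $a_m=m^{-1/2}\{1+(2\log m)^{1/2}\}$.

**Algorithm 1.** Forecasting the number of discoveries.

*Step* 1. Form the set $\mathcal B$ of distributions $\Pi'$ such that, for all $x$,
$$
|F_{\Pi'}(x)^{1/2}-\mathbb F(x)^{1/2}|\leqslant a_m,\qquad |\{1-F_{\Pi'}(x)\}^{1/2}-\{1-\mathbb F(x)\}^{1/2}|\leqslant a_m. \tag{1}
$$

*Step* 2. Choose any $\hat\Pi\in\mathcal B$, or $\hat\Pi=\delta_0$ if $\mathcal B$ is empty, and report $D_t(\hat\Pi)$.

Conditions (1) amount to finitely many linear inequalities in $\Pi'$. The true distribution satisfies them with probability at least $1-2/m$, as shown in the Appendix. The range of $D_t$ over $\mathcal B$ is therefore a confidence set, simultaneously for all $t$.

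### 3·2. *The boundary*

For real $u$ and $y$, define $k_t(u)=1-(1-t^{1/2}|u|)_+^2$, $q(y)=\min(y^2,1)/2$ and
$$
Q(u)=\sup_y\{q(y)-(u-y)^2\}=\begin{cases}u^2,&|u|\leqslant1/2,\\ 1/2-(1-|u|)_+^2,&|u|>1/2.\end{cases}
$$
Call a subharmonic function $p$ on the complex plane a $(t,\gamma)$-*extension* if, for all real $u$ and $v$,
$$
p(u)=k_t(u),\qquad p(u+\mathrm iv)\leqslant\gamma+Q(u)+v^2 .
$$
Let $\Gamma(t)$ be the infimum of the $\gamma$ for which such a function exists. The horizon is
$$
t^*(\beta)=\sup\{t\geqslant1:2\beta\,\Gamma(t)<1\}. \tag{2}
$$

The definition has the following informal explanation. Let $N=\exp(\lambda^2/2)\approx m^\beta$, and suppose that $m^{-1}\sum g(X_i)$ is to estimate $R_t(\lambda;\Pi)$. Its mean at $\mu=\lambda u$ must be about $N^{k_t(u)}$. This is needed at every $u$, because weak markers may be numerous enough to make up for their low power. Its variance is small if $|g(\lambda y)|\leqslant N^{\gamma+q(y)}$ with $2\beta\gamma<1$. The mean is then an entire function of $u$, and the logarithm of its modulus to base $N$ is approximately a $(t,\gamma)$-extension.

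**Theorem 1.** *Let $1\leqslant t_0<t^*(\beta)$. There is a sequence $\delta_m\to0$ such that, for every $\Pi$, with probability at least $1-2/m$,*
$$
\sup_{\Pi'\in\mathcal B}\left|\frac{D_t(\Pi')}{D_t(\Pi)}-1\right|\leqslant\delta_m
$$
*and $\Pi\in\mathcal B$, simultaneously for all $t\in[1,t_0]$ with $D_t(\Pi)\geqslant m^{1-\beta}$.*

**Theorem 2.** *Let $t>t^*(\beta)$. There are a constant $c_*>0$ and distributions $\Pi_0,\Pi_1$, depending on $m$, such that for all large $m$*
$$
m^{1-\beta}\leqslant D_t(\Pi_0)\leqslant m^{1-\beta}\log m,\qquad D_t(\Pi_1)\geqslant m^{1-\beta+c_*},
$$
*while the total variation distance between the two laws of $(X_1,\ldots,X_m)$ tends to zero.*

Beyond the horizon, then, even the exponent of the number of discoveries cannot be estimated. The horizon does not depend on $\alpha$, and Algorithm 1 attains it without knowledge of $\beta$.

### 3·3. *Choosing the sample size*

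Suppose that $K$ discoveries are wanted and at most $t_0n$ subjects are available. Consider the distributions for which this target is within range,
$$
\mathcal P(K)=\{\Pi:D_1(\Pi)\leqslant K\leqslant D_{t_0}(\Pi)\}.
$$
Let $\hat t$ be the least $t\in[1,t_0]$ with $D_t(\hat\Pi)\geqslant K$, or $t_0$ if there is none. The recommended sample size is $\hat tn$.

**Corollary 1.** (i) *If $t_0<t^*(\beta)$, then $D_{\hat t}(\Pi)/K\to1$ in probability, uniformly over $K\geqslant2m^{1-\beta}$ and $\Pi\in\mathcal P(K)$.*

(ii) *If $t_0>t^*(\beta)$, there are $c_*>0$ and targets $K=K_m\geqslant2m^{1-\beta}$ such that every rule $\tilde t$ based on the pilot satisfies*
$$
\liminf_{m\to\infty}\ \sup_{\Pi\in\mathcal P(K)}\mathrm{pr}\bigl[\,|\log\{D_{\tilde t}(\Pi)/K\}|\geqslant c_*\log m\bigr]\geqslant1/2 .
$$

## 4. The size of the horizon

### 4·1. *Bounds and limiting constants*

Let $y_0\approx1{\cdot}1997$ be the positive root of $y\tanh y=1$, and let $\sigma(\vartheta)=\sum_{j=1,3,5,\ldots}j^{-2}\sin j\vartheta$. Define
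$$
C_0=\frac{\pi^2}{8(\log\sinh y_0)^2}\approx7{\cdot}29,\qquad
M=\max_{0\leqslant\vartheta\leqslant\pi}\left\{\cos^2\frac\vartheta2+\frac4{\pi^2}\sigma(\vartheta)\sin\vartheta\right\}\approx1{\cdot}069 .
$$

**Theorem 3.** (i) *For every $\beta\in(0,1)$, with $1/0=\infty$,*
$$
\max\left\{\frac{1+\beta}{2\beta},\ \frac{C_0}\beta-2C_0\right\}\leqslant t^*(\beta)\leqslant\min\left\{\frac1{(2\beta-1)_+},\ \frac{C_0}\beta\right\}.
$$
*In particular, $1<t^*(\beta)<\infty$, and $\beta t^*(\beta)\to C_0$ as $\beta\to0$.*

(ii) *As $\beta\to1$, $\{t^*(\beta)-1\}/(1-\beta)\to2/M\approx1{\cdot}87$.*

The bound $1/(2\beta-1)$ has a simple source. A group of $m^{1/2}N^{-u^2}$ markers with effect $\lambda u$, where $u=t^{1/2}/(1+t)$, lies on the detection boundary of the pilot. In the larger study it produces about $m^{1/2}N^{-1/(1+t)}$ discoveries, which exceeds $m^{1-\beta}$ when $t>1/(2\beta-1)$.

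Theorem 3 shows that such undetectable groups are not the only obstruction. On their own they would give slope $2$ in (ii), and no limit at all for $\beta\leqslant1/2$. In the other direction, for small $\beta$ the horizon is about $14{\cdot}6$ times the range $1/(2\beta)$ given by additive error bounds.

### 4·2. *Illustration*

In the common-effect model with nonnull proportion $m^{-\beta}$, the effect that is just discoverable in the larger study has pilot mean $\{2(\beta/t)\log m\}^{1/2}$. The pilot detects it when $\beta/t$ exceeds the boundary of Donoho & Jin (2004). Table 1 compares the resulting limit on $t$ with the horizon.

Table 1. *Bounds on $t^*(\beta)$ from Theorem 3, rounded outwards, and the detection limit under a common effect*

| $\beta$ | 0·1 | 0·2 | 0·3 | 0·6 | 0·7 | 0·8 | 0·9 |
|---|---|---|---|---|---|---|---|
| Lower bound | 58·3 | 21·8 | 9·7 | 1·33 | 1·21 | 1·12 | 1·05 |
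| Upper bound | 73·0 | 36·5 | 24·4 | 5·00 | 2·50 | 1·67 | 1·25 |
| Common effect | ∞ | ∞ | ∞ | 6·00 | 3·50 | 2·62 | 1·92 |

The neuroblastoma study of Xie et al. (2011) has $4202$ subjects and $479\,804$ markers, of which an estimated $96$ are associated with the disease. A target of $96$ discoveries corresponds to $\beta=0{\cdot}651$, for which $1{\cdot}26\leqslant t^*(\beta)\leqslant3{\cdot}32$. This suggests that a calculation for that target which calls for more than about $14\,000$ subjects must rest on assumptions about the effects. The figure is only indicative, since the theory ignores logarithmic factors.

## 5. Discussion

Within the horizon, a sample size analysis needs neither a common effect size nor a bound on the number of associated markers. Beyond it, some restriction on the effects is unavoidable. Theorem 2 concerns the worst case, and a particular dataset may support a longer forecast. The confidence set of § 3·1 remains valid for every $t$, so its width can be checked directly.

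We have treated the statistics as independent and exactly normal, and have not allowed for linkage disequilibrium. Formula (2) is exact for every $\beta$, but we have no closed form between the two limits in Theorem 3. The case $t=t^*(\beta)$ is also left open.

## Appendix

We write $z=u+\mathrm iv$, let $Z$ and $Z'$ be independent standard normal variables, and use $C$ for constants that may change from line to line. For $\lambda\geqslant1$ and $N=\exp(\lambda^2/2)$, Mills' inequalities give
$$
(C\lambda)^{-1}N^{k_t(u)-1}\leqslant\kappa_t(\lambda,\lambda u)\leqslant N^{k_t(u)-1},\qquad S_0(\lambda)\asymp(\lambda N)^{-1}. \tag{A1}
$$

Besides the maximum principle and the gluing theorem for subharmonic functions (Ransford, 1995, Ch. 2), we use two published results.

(H) If $w$ is subharmonic on the plane and $\int|h|^2e^{-w}<\infty$, then $\bar\partial U=h$ has a solution with $\int|U|^2e^{-w}(1+|z|^2)^{-2}\leqslant\int|h|^2e^{-w}$ (Hörmander, 1990, Theorem 4.4.2).

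(B) If subharmonic functions $p_j$ are locally uniformly bounded above, the upper semicontinuous regularization of $\limsup p_j$ is subharmonic (Ransford, 1995, § 3.4).

*Coverage of the band* (1). The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at least $(a^{1/2}-b^{1/2})^2+\{(1-a)^{1/2}-(1-b)^{1/2}\}^2$. By Chernoff's bound, at any fixed $x$ both differences in (1) for the true distribution are at most $(2m^{-1}\log m)^{1/2}$, except with probability $2m^{-2}$. Apply this at the quantiles of orders $j/m$ $(j=1,\ldots,m-1)$. Monotonicity extends the bounds to all $x$ at an extra cost of $m^{-1/2}$. The argument applies to any continuous distribution. □

*Proof of Proposition* 1. (i) Put $y=\lambda^2$ and let $Y\sim\chi_1^2$. As a function of $y$, $R_t$ equals $R(y)=E\{r(Y)\mid Y>y\}$, where
$$
r(y)=\int\cosh\{\mu(ty)^{1/2}\}\exp(-t\mu^2/2)\,\mathrm d\Pi(\mu).
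$$
The function $r$ is increasing and convex, with $r(0)\leqslant1$. The hazard rate $h$ of $Y$ decreases to $1/2$, so $E(Y-y\mid Y>y)\geqslant1/h(y)$. Hence $R'=h(R-r)$ satisfies both
$$
R'\geqslant r'\geqslant(r-1)/y,\qquad R'\geqslant(R-r)/2 .
$$
Thus $(y+2)R'\geqslant R-1$, which is the stated monotonicity. The rest follows because $R(0)=1$ and $R(y)>1$ for $y>0$.

(ii) Let $\hat S$ be the empirical survival function of the absolute statistics in the larger study. The number of rejections is $mS_0(\hat\lambda)/\alpha$, where $\hat\lambda=\inf\{x:\hat S(x)\geqslant S_0(x)/\alpha\}$. For $x^2\leqslant\lambda_t^2+1$ we have $S_t(x)\geqslant m^{-\beta}/C$. The band therefore gives $\hat S/S_t=1+O(a_mm^{\beta/2})$ on this range, with probability tending to one.

For fixed $\delta\in(0,1)$, part (i) gives $|R_t(x)-1/\alpha|\geqslant\delta/(C\log m)$ whenever $|x^2-\lambda_t^2|\geqslant\delta$. Hence $\hat\lambda^2-\lambda_t^2\to0$ in probability. Finally, $\log S_0(x)$ is a uniformly continuous function of $x^2$. □

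**Lemma A1.** *Let $t\geqslant1$.*

(i) *Suppose that $p$ is subharmonic, $p\leqslant k_t+c$ on the real axis, and $p\leqslant A$ on the unit disc about a real point $u$, where $c,A\geqslant0$. Then, for $|v|<1$,*
$$
p(u+\mathrm iv)\leqslant k_t(u)+c+2(t^{1/2}+A)|v|^{1/2}.
$$

(ii) *If a $(t,\gamma)$-extension exists, there is one with $p(z)\geqslant k_t(u)+v^2$ everywhere.*

(iii) *We have $t/(1+t)\leqslant\Gamma(t)\leqslant t-1/2$, and $\Gamma$ is strictly increasing.*

*Proof.* (i) Use the half-disc of radius $\rho=|v|^{1/2}$ about $u$. On its diameter, $p\leqslant k_t(u)+c+2t^{1/2}\rho$. The harmonic measure of its arc at $u+\mathrm iv$ is $(4/\pi)\arctan(|v|/\rho)\leqslant2\rho$.

(ii) Given an extension $p$, put
$$
p^\#(z)=v^2+\max_{|s|\leqslant|v|}\{p(u+\mathrm is)-s^2\}.
$$
This is upper semicontinuous, even in $v$, and has the required values and bounds. It remains to check the local submean inequality. At real points it holds because $p^\#\geqslant p$, with equality there.

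At $z_0$ with $v_0>0$, let the maximum be attained at $s_0$. Replacing $p(z)$ by $p(\bar z)$ if necessary, assume $s_0\geqslant0$, and put $\delta=v_0-s_0$. For $v>v_0/2$,
$$
p^\#(z)\geqslant p(z-\mathrm i\delta)+2\delta v-\delta^2 .
$$
The right side is subharmonic and equality holds at $z_0$, which gives the submean inequality there.

(iii) Differentiation shows that $\max(k_t-Q)=t/(1+t)$, attained at $u=h=t^{1/2}/(1+t)$. This proves the lower bound.

For the upper bound, put $s=t^{1/2}-t^{-1/2}$ and consider the subharmonic functions
$$
p_1=k_t(u)+tv^2,\qquad p_2=k_{1/t}(u)+v^2/t+2s|v| .
$$
Since $\max(k_t-k_{1/t})=sh=(t-1/t)h^2$, we have $p_1\leqslant p_2$ on $|v|=h$. The function equal to $\max(p_1,p_2)$ for $|v|<h$ and to $p_2$ elsewhere is therefore subharmonic, and it equals $k_t$ on the axis. For $|v|<h$,
$$
p_1-Q-v^2\leqslant t/(1+t)+(t-1)h^2\leqslant t-1/2 .
$$
Also $k_{1/t}\leqslant k_1\leqslant Q+1/2$ and $2s|v|-(1-1/t)v^2\leqslant t-1$, so $p_2-Q-v^2\leqslant t-1/2$.

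Now let $t<t'$, and let $p$ be a $(t',\gamma)$-extension with $\gamma<\Gamma(t')+1$. The function $\tilde p(z)=p\{(t/t')^{1/2}z\}$ equals $k_t$ on the axis, and
$$
\tilde p(z)\leqslant\gamma+Q(u)+(t/t')v^2. \tag{A2}
$$
By (i), $\tilde p-Q-v^2\leqslant t/(1+t)+C|v|^{1/2}$ for $|v|<1$, with $C$ independent of $\gamma$. Choose $r\in(0,1)$ with $t/(1+t)+Cr^{1/2}<t'/(1+t')$. Letting $\gamma$ decrease to $\Gamma(t')$ gives
$$
\Gamma(t)\leqslant\max\{t/(1+t)+Cr^{1/2},\ \Gamma(t')-(1-t/t')r^2\}<\Gamma(t').\qquad\square
$$

**Lemma A2.** *Let $1\leqslant t_0<t_1$ and $\gamma>\Gamma(t_1)$. There are $c,C>0$ with the following property. For all sufficiently large $\lambda$ and all $t\in[1,t_0]$, put $N=\exp(\lambda^2/2)$ and $H(z)=N^{1-(1-t^{1/2}z)^2}$. Then some function $g$ satisfies, for all real $y$ and $u$,*
$$
|g(y)|\leqslant Ce^{-y^2/8}N^{\gamma+q(y)},\qquad |Eg(u+Z/\lambda)-H(u)|\leqslant Ce^{-u^2/2}N^{k_t(u)-c}.
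$$

*Proof.* Take $\Gamma(t_1)<\gamma_0<\gamma_1<\gamma$ and $4\delta=1-t_0/t_1$. Dilate a $(t_1,\gamma_0)$-extension from Lemma A1(ii), as in (A2), to obtain $\tilde p$ with real values $k_t$. For a small fixed $\eta>0$, the subharmonic function $w=\tilde p+\eta|v|$ satisfies
$$
k_t(u)+\eta|v|\leqslant w(z)\leqslant\gamma_1+Q(u)+(1-3\delta)v^2. \tag{A3}
$$
All constants below are uniform in $t\in[1,t_0]$.

Put $r=\eta/(4t_0)$ and $c=\eta r/4$. For $\log N\geqslant4$ we have $|H(z)|\leqslant Ce^{-2u^2}N^{k_t(u)+tv^2}$, and hence
$$
|H(z)|\leqslant Ce^{-2u^2}N^{w(z)-\eta|v|/2}\qquad(|v|\leqslant2r). \tag{A4}
$$
Let $\chi(v)\in[0,1]$ be smooth, equal to one for $|v|\leqslant r$ and zero for $|v|\geqslant2r$. By (A4) and (H), there is a function $U$ with
$$
\bar\partial U=e^{z^2}H\,\bar\partial\chi,\qquad\int|U|^2N^{-2w}(1+|z|^2)^{-2}\leqslant CN^{-4c}. \tag{A5}
$$
Then $\Psi=\chi H-e^{-z^2}U$ is entire, and $U$ is holomorphic for $|v|<r$.

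Choose a fixed radius $\rho<r$ with two properties. First, $w\leqslant k_t(u)+c$ on the disc of radius $\rho$ about any real $u$; this is possible by Lemma A1(i). Second, $w\leqslant\gamma+Q(u)+(1-2\delta)v^2$ on the disc of radius $\rho$ about any $u+\mathrm iv$; this is possible by (A3). Apply the mean value property and the Cauchy–Schwarz inequality to $U$ on discs of the first kind, and to $\Psi$ on discs of the second. By (A4) and (A5), for large $\lambda$,
$$
|\Psi(u)-H(u)|\leqslant Ce^{-u^2/2}N^{k_t(u)-c},\qquad|\Psi(z)|\leqslant Ce^{-u^2/2}N^{\gamma+Q(u)+(1-\delta)v^2}. \tag{A6}
$$
In the second bound, a factor $e^{2v^2}$ has been absorbed into $N^{\delta v^2}$.

Define $g(y)=E\Psi(y+\mathrm iZ'/\lambda)$. The law of $Z+\mathrm iZ'$ is rotation invariant, so $Eg(u+Z/\lambda)=\Psi(u)$, with integrability ensured by (A6). Shifting the contour gives, for any real $u$,
$$
g(y)=\frac{\lambda}{(2\pi)^{1/2}}\int\Psi(u+\mathrm iv)N^{(u+\mathrm iv-y)^2}\,\mathrm dv .
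$$
Thus $|g(y)|\leqslant Ce^{-u^2/2}N^{\gamma+Q(u)+(u-y)^2}$. Take $u=y/2$ if $|y|\leqslant1$ and $u=y$ otherwise. In both cases $Q(u)+(u-y)^2=q(y)$. □

*Proof of Theorem* 1. Choose $t_1>t_0$ and $\gamma$ with $\Gamma(t_1)<\gamma<1/(2\beta)$. Work on the event $\Pi\in\mathcal B$. Let $\Pi'\in\mathcal B$, and let $t\in[1,t_0]$ satisfy $D_t(\Pi)\geqslant m^{1-\beta}$. Put
$$
\lambda=\lambda_t(\Pi),\qquad S=S_t(\lambda;\Pi),\qquad S'=S_t(\lambda;\Pi').
$$
Then $N=\exp(\lambda^2/2)\leqslant m^\beta/\alpha$. We first show that, uniformly,
$$
(\lambda^2+2)\,|S'/S-1|\to0. \tag{A7}
$$

Let $\Delta(\mu)=\Pi'(-\infty,\mu]-\Pi(-\infty,\mu]$, and let $\varphi_t$ be the $N(0,1/t)$ density. Then $F_{\Pi'}-F_\Pi=\Delta*\varphi$, and
$$
S'-S=(\Delta*\varphi_t)(-\lambda t^{-1/2})-(\Delta*\varphi_t)(\lambda t^{-1/2}). \tag{A8}
$$

Suppose that $\lambda$ exceeds a large constant $\lambda_0$. For $0\leqslant x\leqslant\lambda$, Proposition 1 gives $\mathrm{pr}(|X_i|\geqslant x)\leqslant S_t(x;\Pi)\leqslant S_0(x)/\alpha$. Hence $\min(F_\Pi,1-F_\Pi)\leqslant N^{-2q(y)}/\alpha$ at every point $\lambda y$. Both distributions satisfy (1), so
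$$
|(\Delta*\varphi)(\lambda y)|\leqslant4a_m\alpha^{-1/2}N^{-q(y)}+4a_m^2\leqslant Ca_mN^{-q(y)}. \tag{A9}
$$
Since $\kappa_t$ increases with $|\mu|$, Markov's inequality and (A1) give
$$
|\Delta(\lambda u)|\leqslant(S+S')/\kappa_t(\lambda,\lambda u)\leqslant C\lambda N^{1-k_t(u)}(S+S'). \tag{A10}
$$

The two convolutions in (A8) equal $\{t/(2\pi)\}^{1/2}\lambda N^{-1}\int H(u)\Delta(\mp\lambda u)\,\mathrm du$. Replace $H(u)$ by $Eg(u+Z/\lambda)$ from Lemma A2. The integral becomes $\int g(y)(\Delta*\varphi)(\mp\lambda y)\,\mathrm dy$, whose modulus is at most $Ca_mN^\gamma$ by (A9). By (A10), the replacement changes the integral by at most $C\lambda N^{1-c}(S+S')$. As $NS\geqslant1/(C\lambda)$,
$$
\frac{|S'-S|}{S+S'}\leqslant C\lambda^2(a_mN^\gamma+N^{-c}).
$$
Here $a_mN^\gamma$ is bounded by a negative power of $m$, and $\lambda^2=O(\log m)$. The upper limit of the expression in (A7), over $\lambda>\lambda_0$, is therefore arbitrarily small when $\lambda_0$ is large.

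For $\lambda\leqslant\lambda_0$, $S$ is bounded away from zero. For any integrable $g$,
$$
\|\Delta*\varphi_t\|_\infty\leqslant\|\varphi_t-g*\varphi\|_1+Ca_m\|g\|_1 .
$$
The functions $g*\varphi$ are dense in $L^1$ by Wiener's Tauberian theorem, and $\{\varphi_t:1\leqslant t\leqslant t_0\}$ is compact in $L^1$. So (A8) tends to zero uniformly, which completes the proof of (A7).

Put $\zeta=\{R_t(\lambda;\Pi')-1\}/(1/\alpha-1)$, so that $|\zeta-1|=|S'/S-1|/(1-\alpha)$. By Proposition 1(i), $\{\lambda_t(\Pi')^2+2\}/(\lambda^2+2)$ lies between $1$ and $1/\zeta$. Thus (A7) gives $\lambda_t(\Pi')^2-\lambda^2\to0$ uniformly. Uniform continuity of $\log S_0(x)$ in $x^2$ finishes the proof. □

*Proof of Theorem* 2. By Lemma A1(iii), $\Gamma(t)>1/(2\beta)$. Put $N=m^\beta$ and $\lambda=(2\log N)^{1/2}$. Let $\Pi_*$ be $\delta_0/2$ plus $4/N$ times the centred Cauchy distribution with scale $\lambda$, and let $f_*=\Pi_**\varphi$. Then
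$$
f_*(\lambda y)\geqslant N^{-2q(y)}/\{C\lambda(1+y^2)\}. \tag{A11}
$$
We use the Hilbert norm $\|h\|^2=\int h^2/f_*$.

For small $c>0$, let $\mathcal V$ be the convex set of measures $\nu=\nu_1+\nu_2$ with the following properties. Both parts have finite support, $\nu_1$ is positive and carried by $|\mu|\geqslant2c\lambda$, $\nu_2$ is signed, and
$$
\int N^{k_t(\mu/\lambda)}\,\mathrm d\nu_1=N^c,\qquad\int N^{k_t(\mu/\lambda)}\,\mathrm d|\nu_2|\leqslant N^{-c}. \tag{A12}
$$
We claim that, for every sufficiently small $c$ and all large $m$, some $\nu\in\mathcal V$ satisfies
$$
\|\nu*\varphi\|^2<N^{-c}/m. \tag{A13}
$$

Suppose instead that this fails along sequences $c_j\to0$ and $m_j\to\infty$. For each $j$, let $h$ be the point of least norm in the closure of $\{\nu*\varphi:\nu\in\mathcal V\}$, and put $g=h/(f_*\|h\|^2)$. Then $\int g^2f_*\leqslant mN^c$, and $\int g\,(\nu*\varphi)\geqslant1$ for all $\nu\in\mathcal V$.

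Define $\Psi(z)=\int g(x)\varphi(x-\lambda z)\,\mathrm dx$. By the Cauchy–Schwarz inequality and (A11), $\Psi$ is entire and
$$
\begin{aligned}
|\Psi(z)|^2&\leqslant C\lambda^2mN^{c+2v^2}\int(1+y^2)N^{2q(y)-2(y-u)^2}\,\mathrm dy\\
&\leqslant C\lambda^2(1+u^2)\,mN^{c+2Q(u)+2v^2}.
\end{aligned}
$$
Minimizing $\int\Psi(\mu/\lambda)\,\mathrm d\nu$ over $\mathcal V$ gives
$$
A:=N^c\inf_{|u|\geqslant2c}\Psi(u)N^{-k_t(u)}\geqslant1+N^{-c}\sup_u|\Psi(u)|N^{-k_t(u)} .
$$
Consequently the subharmonic functions $p_j=\log|\Psi/A|/\log N$ satisfy $p_j\leqslant k_t+c_j$ on the real axis, and $p_j(u)\geqslant k_t(u)-c_j$ for $|u|\geqslant2c_j$. Locally uniformly, they also satisfy
$$
p_j(z)\leqslant1/(2\beta)+Q(u)+v^2+o(1).
$$
Let $p$ be the regularized upper limit in (B). Lemma A1(i) shows that $p\leqslant k_t$ on the axis. The reverse inequality is immediate for $u\neq0$, and follows at zero by upper semicontinuity. So $p$ is a $\{t,1/(2\beta)\}$-extension, a contradiction. This proves the claim.

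Take $\nu$ as in (A13), and define
$$
\Pi_0=\Pi_*+\nu_2^-+w_0\delta_0,\qquad\Pi_1=\Pi_*+\nu_1+\nu_2^++w_1\delta_0,
$$
where $w_0,w_1$ make the total masses one. Since $k_t\geqslant0$ and $k_t(2c)\geqslant2c$, both $\nu_1$ and $|\nu_2|$ have mass at most $N^{-c}$. Thus $w_0,w_1>0$ for large $m$.

The corresponding pilot densities satisfy $f_0\geqslant f_*$ and $f_1-f_0=\nu*\varphi-\nu(\mathbb R)\varphi$. Also $|\nu(\mathbb R)|\leqslant\|\nu*\varphi\|$ and $\|\varphi\|^2\leqslant2$. Hence
$$
\int(f_1-f_0)^2/f_0\leqslant6N^{-c}/m, \tag{A14}
$$
so the total variation distance between the product laws tends to zero.

If $S_t(\lambda;\Pi)\geqslant1/N$ and $m$ is large, then $R_t(\lambda;\Pi)>1/\alpha$ by (A1), and so $D_t(\Pi)\geqslant mS_t(\lambda;\Pi)$. The Cauchy component alone contributes at least $1/N$ to $S_t(\lambda;\Pi_j)$, for $j=0,1$. With (A1) and (A12), this gives
$$
D_t(\Pi_0)\geqslant m/N,\qquad D_t(\Pi_1)\geqslant mN^{c-1}/(C\lambda).
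$$

Finally, put $\tilde\lambda^2=\lambda^2-4\log\lambda$, so that $S_0(\tilde\lambda)\asymp\lambda/N$. Proposition 1, applied to point masses, gives
$$
\kappa_t(\tilde\lambda,\mu)/S_0(\tilde\lambda)\leqslant\kappa_t(\lambda,\mu)/S_0(\lambda)\leqslant C\lambda N^{k_t(\mu/\lambda)}.
$$
Therefore
$$
R_t(\tilde\lambda;\Pi_0)\leqslant1+C/\lambda+C\lambda N^{-c}=1+o(1). \tag{A15}
$$
It follows that $D_t(\Pi_0)\leqslant mS_0(\tilde\lambda)/\alpha\leqslant m^{1-\beta}\log m$ for large $m$. □

*Proof of Corollary* 1. (i) Fix $\delta\in(0,1/2)$. If $D_{\hat t}(\Pi)<(1-\delta)K$, continuity gives $t\in(\hat t,t_0)$ with $D_t(\Pi)=(1-\delta)K$, whereas $D_t(\hat\Pi)\geqslant K$. If $D_{\hat t}(\Pi)>(1+\delta)K$, it gives $t\in(1,\hat t)$ with $D_t(\Pi)=(1+\delta)K$, whereas $D_t(\hat\Pi)<K$. For large $m$, neither can happen on the event of Theorem 1.

(ii) Choose $t\in(t^*(\beta),t_0)$, and put $u_1=t_0^{-1/2}$. Use the preceding construction with $2c<1-k_t(u_1)$. In both distributions, move mass $N^{-k_t(u_1)-c}$ from the atom $w_j\delta_0$ to $\lambda u_1$. This preserves (A14), (A15) and the bounds on $D_t$, and ensures that $D_{t_0}(\Pi_j)\geqslant mN^{c-1}/2$.

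By (A14), (A15) and the Cauchy–Schwarz inequality,
$$
|S_1(\tilde\lambda;\Pi_1)-S_1(\tilde\lambda;\Pi_0)|\leqslant C\{S_0(\tilde\lambda)/m\}^{1/2}=o\{S_0(\tilde\lambda)\}.
$$
Hence $R_1(\tilde\lambda;\Pi_j)=1+o(1)$, and $D_1(\Pi_j)\leqslant m^{1-\beta}\log m$ for $j=0,1$. Both distributions thus belong to $\mathcal P(K)$ with $K=mN^{c/2-1}$.

A choice $\tilde t\leqslant t$ falls short of $K$ by a power of $m$ under $\Pi_0$, and a choice $\tilde t>t$ exceeds it by a power of $m$ under $\Pi_1$. By (A14), the probabilities of these two events sum to at least $1-o(1)$. □

*Proof of Theorem* 3. (i) In view of Lemma A1(iii), it suffices to prove $h^2\leqslant\Gamma(t)\leqslant h^2+1$, where $h^2=t/(2C_0)$.

Let $P$ be the Poisson integral of $k_t$, extended evenly in $v$. Its normal derivative is
$$
-\partial_vP(u,0+)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{k_t'(y)}{u-y}\,\mathrm dy=\frac{2t^{1/2}}\pi J(t^{1/2}|u|),
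$$
where
$$
J(x)=2+2\log x-(1+x)\log(1+x)-(1-x)\log|1-x| .
$$
The derivative $J'(x)=2/x-\log\{(1+x)/|1-x|\}$ changes sign only at $x=\tanh y_0$, where $J$ has its maximum $2\log\sinh y_0$. The maximum of $-\partial_vP(u,0+)$ is therefore $2h$.

It follows that $P+2h|v|$ is subharmonic. It is at most $1+h^2+v^2$, so $\Gamma(t)\leqslant h^2+1$.

Conversely, let $p\geqslant k_t(u)$ be a $(t,\gamma)$-extension. Since $\int(1-k_t)=2/(3t^{1/2})$, on the line $v=h$ we have
$$
p-P\leqslant B:=\gamma-1/2+h^2+2/(3\pi ht^{1/2}).
$$
In the strip $0<v<h$, the function $p-P$ is subharmonic and bounded above, and it vanishes on the axis. The maximum principle gives $k_t(u)-P\leqslant p-P\leqslant Bv/h$. Divide by $v$ and let $v\to0$ at the maximizing $u$, to obtain $2h^2\leqslant B$.

For $t\geqslant2$ the last term of $B$ is below $1/2$, so $\gamma\geqslant h^2$. For $t<2$ we already have $\Gamma(t)\geqslant1/2>h^2$.

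(ii) Put $\varepsilon=t-1$. By (2) and monotonicity, it suffices to show that $\Gamma(t)=1/2+M\varepsilon/4+o(\varepsilon)$ as $\varepsilon\to0$.

We begin with a formula for a half-strip. Let its base be $[l,l+\omega]$, and write $\vartheta=\pi(u-l)/\omega$. Let $b$ be a function on the base with Lipschitz derivative. Denote by $W_b$ the bounded harmonic function equal to $b$ on the base and to zero on the sides, and put $\Lambda b=-\partial_vW_b(u,0+)$. Expand the linear interpolant of the endpoint values of $b$, and the remainder, in sine series. This gives
$$
\frac{\omega\sin\vartheta}2\Lambda b(u)=b(l)\cos^2\frac\vartheta2+b(l+\omega)\sin^2\frac\vartheta2-\frac{\omega\sin\vartheta}2\int G(u,u')b''(u')\,\mathrm du', \tag{A16}
$$
where
$$
G(u,u')=\frac1\pi\log\left|\frac{\sin\{(\vartheta+\vartheta')/2\}}{\sin\{(\vartheta-\vartheta')/2\}}\right|\geqslant0,\qquad\int G(u,u')\,\mathrm du'=\frac{4\omega}{\pi^2}\sigma(\vartheta).
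$$

Let $d=k_t-k_1$. Then $0\leqslant d\leqslant\varepsilon/4$ and $d(1/2)=\varepsilon/4+O(\varepsilon^2)$. Also $d''\geqslant-2\varepsilon$ in the sense of distributions, with equality on $(0,t^{-1/2})$.

For the lower bound, take a $(t,\gamma)$-extension $p\geqslant k_t(u)+v^2$. Use the base $[1/2,t^{-1/2}]$ and $b=\gamma-1/2-d$. On this half-strip $Q+v^2=k_1+v^2-1/2$ is harmonic. So $\gamma+Q+v^2-p$ is superharmonic, nonnegative and equal to $b$ on the base. By the minimum principle,
$$
W_b\leqslant\gamma+Q+v^2-p\leqslant b(u),
$$
and hence $\Lambda b\geqslant0$. Formula (A16) now gives, for every $\vartheta\in(0,\pi)$,
$$
\gamma-1/2\geqslant d(1/2)\cos^2(\vartheta/2)+4\omega^2\varepsilon\pi^{-2}\sigma(\vartheta)\sin\vartheta .
$$
Since $\omega\to1/2$, the lower bound follows.

For the upper bound, fix a small $\eta>0$. Use the base $[1/2-3\eta,1+3\eta]$, of length $\omega=1/2+6\eta$, and put $b=\omega^2M\varepsilon-d$. Then $b\geqslant0$, so $W_b\geqslant0$. Because $4\omega^2\geqslant1$, $d\leqslant\varepsilon/4$ and $b''\leqslant2\varepsilon$, formula (A16) gives $\Lambda b\geqslant0$.

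Let $\chi\in[0,1]$ be smooth, equal to one on $[1/2-\eta,1+\eta]$ and supported in $[1/2-2\eta,1+2\eta]$. With $e(u)=(1/2-|u|)_+^2$ and $\psi(v)=v^2/(1+v^2)$, define
$$
p_0=k_1(u)+v^2+e(u)\psi(v),\qquad p=p_0+d(u)+\chi(|u|)\{b(|u|)-W_b(|u|,|v|)\}.
$$
Then $p=k_t$ on the real axis. Since $k_1+2e=Q+1/2$, we also have $p\leqslant1/2+\omega^2M\varepsilon+Q+v^2$.

It remains to verify that $p$ is subharmonic. For $0<|u|<1/2$, the Laplacian of $p_0$ is $2\psi+e\psi''\geqslant e(8\psi+\psi'')\geqslant e$. It is zero for $1/2<|u|<1$ and equals two for $|u|>1$.

Off the axes, $p-p_0$ is harmonic for $1/2-\eta<|u|<1+\eta$. Elsewhere its Laplacian is at least $-C_\eta\varepsilon$. Indeed, $W_b=O(\varepsilon)$, and near the support of $\chi'$ the function $b$ is a quadratic with coefficients $O(\varepsilon)$, so reflection gives $|\nabla W_b|\leqslant C_\eta\varepsilon$ there. On this remaining set the Laplacian of $p_0$ is at least $\eta^2$, which dominates for small $\varepsilon$.

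Across the real axis, $\partial_vp$ jumps by $2\chi\Lambda b\geqslant0$. Across the imaginary axis, $\partial_up$ jumps by at least $4-2\psi>0$. Thus $p$ is subharmonic, and $\Gamma(t)\leqslant1/2+\omega^2M\varepsilon$ for small $\varepsilon$. Letting $\eta\to0$ completes the proof. □

## References

BENJAMINI, Y. & HOCHBERG, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc.* B **57**, 289–300.

BRENNAN, J., VINAYAK, R. K. & JAMIESON, K. (2020). Estimating the number and effect sizes of non-null hypotheses. In *Proc. 37th Int. Conf. Mach. Learn.* arXiv:2002.07297.

CAI, T. T., JIN, J. & LOW, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* **35**, 2421–49.

CARPENTIER, A. & VERZELEN, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

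DONOHO, D. & JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–94.

DONOHO, D. L. & LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–67.

EFRON, B. (2007). Size, power and false discovery rates. *Ann. Statist.* **35**, 1351–77.

FARIDANI, S. (2024). Testing for underpowered literatures. arXiv:2406.13122.

FERREIRA, J. A. & ZWINDERMAN, A. H. (2006). Approximate power and sample size calculations with the Benjamini–Hochberg method. *Int. J. Biostatist.* **2**, Article 8.

GENOVESE, C. & WASSERMAN, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Statist. Soc.* B **64**, 499–517.

GOOD, I. J. & TOULMIN, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. Amsterdam: North-Holland.

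IGNATIADIS, N. & WAGER, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Am. Statist. Assoc.* **117**, 1149–66.

ORLITSKY, A., SURESH, A. T. & WU, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Nat. Acad. Sci.* **113**, 13283–8.

PARK, J.-H., WACHOLDER, S., GAIL, M. H., et al. (2010). Estimation of effect size distribution from genome-wide association studies and implications for future discoveries. *Nature Genet.* **42**, 570–5.

POLYANSKIY, Y. & WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

SUN, W. & CAI, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Am. Statist. Assoc.* **102**, 901–12.

TOTIK, V. (1994). *Weighted Approximation with Varying Weight*. Lecture Notes in Mathematics **1569**. Berlin: Springer.

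XIE, J., CAI, T. T. & LI, H. (2011). Sample size and power analysis for sparse signal recovery in genome-wide association studies. *Biometrika* **98**, 273–90.
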